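# Properly Learning Sums of Bounded Integer Random Variables Takes Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the time needed to properly learn a $k$-SIIRV, that is, a sum of $n$ independent random variables with values in $\{0,\dots,k-1\}$, when $k$ is a constant. An improper $\epsilon$-accurate hypothesis can be found in time $\widetilde O(1/\epsilon^2)$. For $k=2$, a proper one can be found in time $(1/\epsilon)^{O(\log\log(1/\epsilon))}$. For larger $k$, the known proper learner searches a cover of size $n(1/\epsilon)^{\Theta(\log(1/\epsilon))}$, and it has been open whether a substantially faster one exists. Our first result shows that none exists for any sufficiently large constant $k$. Under the randomized Exponential Time Hypothesis, proper learning requires time $(1/\epsilon)^{\Omega(\log(1/\epsilon)/(\log\log(1/\epsilon))^3)}$, even if the learner knows the target exactly and may use any number of summands. Our second result is a nearly matching algorithm. For every fixed $k$, it draws $\widetilde O(1/\epsilon^2)$ samples and runs in time $\mathrm{poly}(n)\,(1/\epsilon)^{O(\log(1/\epsilon)/\log\log(1/\epsilon))}$. No algorithm that enumerates a cover has this dependence on $\epsilon$.

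## 1 Introduction

Sums of independent bounded integer random variables are a basic model for count data. A *$k$-IRV* is a distribution on $\{0,\dots,k-1\}$. A *$k$-SIIRV of order $n$* is a convolution of $n$ such distributions, which need not be identical. We write $\mathcal S_{n,k}$ for this class. The case $k=2$ gives the Poisson binomial distributions. Learning these classes from samples was first studied in [DDS12, DDOST13]. Appendix A discusses further related work.

The statistical side of the problem is well understood. For fixed $k$, [DKS16a] showed that $\Theta(\sqrt{\log(1/\epsilon)}/\epsilon^2)$ samples are necessary and sufficient to reach total variation distance $\epsilon$. They also gave a learner with running time $\widetilde O(1/\epsilon^2)$. Its output, however, is a list of Fourier coefficients. A *proper* learner must explain the data within the model, by returning the independent summands.

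Much less is known about proper learning. [DKS16a] constructed a proper $\epsilon$-cover of $\mathcal S_{n,k}$ of size $n(1/\epsilon)^{O(k\log(1/\epsilon))}$, and hypothesis selection over this cover gives a quasi-polynomial proper learner. They also proved that every cover has size $n(1/\epsilon)^{\Omega(k\log(1/\epsilon))}$ when $n=\Omega(\log(1/\epsilon))$ and $\epsilon$ is small. For $k=2$, [DKS16b] avoided covers and obtained time $(1/\epsilon)^{O(\log\log(1/\epsilon))}$. They left open the problem of finding faster proper learners for general SIIRVs. This is our first question:

> *For every fixed $k$, can $k$-SIIRVs be properly learned in polynomial, or almost polynomial, time?*

Theorem 1.2 gives a negative answer under the randomized Exponential Time Hypothesis. It shows that the exponent $\log(1/\epsilon)$ is necessary up to powers of $\log\log(1/\epsilon)$. This raises a second question:

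> *Is the size of the smallest cover the true complexity of proper learning?*

Theorem 1.3 shows that it is not: a factor of $\log\log(1/\epsilon)$ can always be removed from the exponent.

### 1.1 Our Results

Throughout, $k$ is fixed and implied constants may depend on it.

**Problem 1 (Proper Learning of $k$-SIIRVs).** We are given $n$, $\epsilon$, and i.i.d. samples from an unknown $P\in\mathcal S_{n,k}$. The goal is to output $n$ $k$-IRVs with rational probabilities whose convolution $Q$ satisfies $d_{\rm TV}(P,Q)\le\epsilon$ with probability at least $2/3$. A repeated summand may be listed once, with its multiplicity in binary.

**Assumption 1.1 (Randomized ETH).** There is $c_0>0$ such that no randomized algorithm with error at most $1/3$ decides 3-SAT on formulas with $m$ clauses in time $O(2^{c_0m})$.

By the sparsification lemma [IPZ01], this is equivalent to the usual statement in terms of the number of variables.

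**Theorem 1.2 (Lower Bound).** *Under Assumption 1.1, for every fixed $k\ge 25000$ there is $c>0$ such that no algorithm solves Problem 1 in time*
$$n^{O(1)}\cdot(1/\epsilon)^{c\log(1/\epsilon)/(\log\log(1/\epsilon))^3}.$$
*This holds even if the algorithm is given the exact probability mass function of $P$ and may output a $k$-SIIRV of any order.*

**Remarks.** The theorem concerns realizable learning and places no limit on the number of samples. The hard instances have $n=\mathrm{polylog}(1/\epsilon)$. We have not optimized the constant $25000$.

**Theorem 1.3 (Proper Learning Algorithm).** *For every fixed $k\ge2$, Problem 1 can be solved with $O(\log(1/\epsilon)/\epsilon^2)$ samples in time*
$$n^{O(1)}\cdot(1/\epsilon)^{O(\log(1/\epsilon)/\log\log(1/\epsilon))}.$$

**Remarks.** For large constant $k$, the two theorems determine the complexity as $(1/\epsilon)^{\widetilde\Theta(\log(1/\epsilon))}$, up to a polynomial in $n$. Their exponents differ by a factor of $(\log\log(1/\epsilon))^2$.

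### 1.2 Overview of Techniques

Proper learning asks for an approximate factorization of a generating polynomial into factors of bounded degree with non-negative coefficients. In our instances, accuracy $\epsilon$ constrains only the first $T\approx\log(1/\epsilon)/\log\log(1/\epsilon)$ power sums of the inverse roots. To prove Theorem 1.2, we must make these $T$ numbers verify a formula with nearly $T^2$ clauses. The reduction must also write down the target exactly without knowing a satisfying assignment. So the assignment has to be encoded in how a known multiset of roots is grouped into factors.

We first gain control of the individual factors. We multiply every intended factor by one fixed polynomial that has some negative coefficients. A sum-of-squares identity forces exactly $n$ summands of any accurate hypothesis to be nearly divisible by this polynomial. Non-negativity of their coefficients then imposes linear inequalities of our choice on the quotients. We use these to make every quotient real-rooted, with three prescribed power sums (Proposition 3.4).

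Two facts about multisets of real numbers now apply. First, $O(T)$ power sums can force the points onto a table of $T$ values. The certificate is a high power of $x$ times a square that vanishes on the table. Such test polynomials are classical in the moment problem, and were used in this form in [DKKLP25] to limit moment matching. Second, once the points are known to be integers, $O(T)$ power sums identify a subset of an interval of length $T^2$ [KR97, BEK99].

We connect these facts through the three prescribed power sums. They make three roots of each factor functions of its other roots, which come from small tables and act as digits. Those three roots are thereby forced onto a grid of about $T^2$ points, where they describe one triple of a three-dimensional matching.

For Theorem 1.3, we set aside $O(\log^{1.4}(1/\epsilon))$ exceptional summands. On the relevant frequencies, the logarithm of the Fourier transform of the remaining summands is described by only $O(\log(1/\epsilon)/\log\log(1/\epsilon))$ numbers. We enumerate these numbers by dynamic programming, as in the cover constructions of [DP15, DKS16a]. We find the exceptional summands by solving polynomial inequalities, a tool used for $k=2$ in [DKS16b].

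## 2 Preliminaries

### 2.1 Notation

Put $d=k-1$. Logarithms are natural. We identify a distribution on the non-negative integers with its generating polynomial. We write $[w^j]f$ for a coefficient of a power series, and $\|f\|_1$ for the sum of the absolute values of the coefficients of a polynomial. If $A(u)=\prod_l(1+r_lu)$, we call the numbers $r_l$ the *nodes* of $A$. For a multiset $R$, let $p_s(R)=\sum_{r\in R}r^s$. If $R$ is the multiset of nodes of $A$, then $[u^s]\log A=(-1)^{s+1}p_s(R)/s$.

### 2.2 Facts about Polynomials

**Fact 2.1.** *Let $f,\tilde f$ be polynomials with constant term $1$ and $\|f\|_1,\|\tilde f\|_1\le B$. Then $|[w^j](\log f-\log\tilde f)|\le 2(2B)^j\|f-\tilde f\|_1$.*

*Proof.* For $|w|\le1/(2B)$, both polynomials are within $1/2$ of $1$, where the logarithm is $2$-Lipschitz. Apply Cauchy's estimate. ∎

The next lemma is a one-sided version of the polynomials in [KR97, BEK99].

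**Lemma 2.2.** *For every integer $N\ge1$ and each choice of sign, there is a polynomial $q$ of degree $O(\sqrt N)$ with $\|q\|_1\le2^{O(\sqrt N)}$ such that $q(0)=\pm1$, $q(j)\ge0$ for $j=1,\dots,2N$, and $\sum_{j=1}^{2N}q(j)\le0.03$.*

*Proof.* Let $D=\lceil\sqrt{8N}\rceil$, let $\mathsf T_D$ be the Chebyshev polynomial, and put $K(y)=N(1-\mathsf T_D(1-y/N))/(D^2y)$. This is a polynomial with $K(0)=1$ and $\|K\|_1\le 2^{O(D)}$. On $(0,2N]$ we have $0\le K(y)\le1/(4y)$. Take $q=K^3$ or $q=(y-1)K^3$. In both cases $0\le q(j)\le1/(64j^2)$ for $j=1,\dots,2N$. ∎

### 2.3 Algorithmic Facts

**Fact 2.3 (Routing [Ben64]).** *Let $X=2^r$, and let $\pi$ be an injection from a subset of $\{0,\dots,X-1\}$ to $\{0,\dots,X-1\}$. Each $x$ in its domain has a path $x=x_0,x_1,\dots,x_{2r-1}=\pi(x)$ in $\{0,\dots,X-1\}$ with $x_j-x_{j-1}\in\{0,\pm2^{|r-j|}\}$, such that different paths have different positions at every time $j$.*

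**Fact 2.4 (Polynomial Inequalities [Ren92]).** *Suppose that $a$ polynomial inequalities of degree at most $D$, with $b$-bit integer coefficients, define a subset of $[0,1]^v$. In time $(aD)^{O(v)}\mathrm{poly}(b,\log(1/\delta))$, one can decide whether the set is empty and, if it is not, find a rational point within distance $\delta$ of it.*

## 3 The Lower Bound

In this section we prove the following proposition, which implies Theorem 1.2.

**Proposition 3.1.** *Fix $k\ge25000$. Given a 3-CNF formula with $m$ clauses, where $m$ is sufficiently large, one can compute in time $2^{o(m)}$:*

- *an integer $n=O(m\log m)$;*
- *an accuracy $\epsilon$ with $\log(1/\epsilon)=\Theta(\sqrt m\log^{3/2}m)$;*
- *a list of distributions on $\{0,\dots,dn\}$ with rational probabilities of $\mathrm{poly}(m)$ bits.*

*If the formula is satisfiable, some listed distribution belongs to $\mathcal S_{n,k}$. Otherwise, every listed distribution is at distance more than $\epsilon$ from every $k$-SIIRV of every order.*

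*Proof of Theorem 1.2 using Proposition 3.1.* Run the learner with accuracy $\epsilon/2$ on each listed $P$. Stop it at its promised time bound, which is $2^{O(cm)}$. Samples from $P$ can be generated, with negligible error, in time $\mathrm{poly}(m)$ each.

Suppose that the learner returns a $k$-SIIRV $Q$. The distance $d_{\rm TV}(P,Q)=\sum_j\max(P(j)-Q(j),0)$ depends only on $Q(0),\dots,Q(dn)$. Truncated convolution and repeated squaring estimate it within $\epsilon/4$, in time polynomial in $m$ and the output length. Accept if some estimate is at most $3\epsilon/4$.

An unsatisfiable formula is never accepted. After two repetitions, a satisfiable formula is accepted with probability more than $2/3$. The total time is $2^{O(cm)+o(m)}$, which contradicts Assumption 1.1 for small $c$. ∎

### 3.1 A Periodic Matching Problem

An instance of *periodic matching* consists of an integer $M$, a set of *patterns* $\Sigma\subset\mathbb Z^3$, and sets $V_1,V_2,V_3\subset\mathbb Z$ of the same size $n$. The *tile* with pattern $\alpha\in\Sigma$ and position $x\in\mathbb Z$ is
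$$(Mx+\alpha_1,\;Mx+\alpha_2,\;Mx+\alpha_3).$$
A *solution* is a list of $n$ tiles whose $c$-th coordinates enumerate $V_c$, for each $c=1,2,3$.

**Lemma 3.2.** *A 3-CNF formula with $m$ clauses can be transformed in polynomial time into a periodic matching instance that has a solution if and only if the formula is satisfiable. For an integer $X=\Theta(m)$, the instance has $M,|\Sigma|=O(\log X)$, and all integers occurring in $\Sigma,V_1,V_2,V_3$ have absolute value $O(X\log X)$. Every tile of a solution has its position in $\{0,\dots,X-1\}$.*

The proof routes a three-dimensional matching instance using Fact 2.3, and appears in Appendix B. From now on we fix such an instance and assume that $X$ exceeds a large constant. Note that $n=O(X\log X)\le X^2$.

### 3.2 Confining the Factors to a Box

Let $A^*(u)=\prod_{l=1}^{31}(1+lu)$ and $\kappa=X^{-d-3}$. Let $\mathcal A$ be the set of real polynomials $A$ of degree at most $31$ such that
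$$[u^s]A=[u^s]A^*\quad(0\le s\le3),\qquad |[u^s](A-A^*)|\le\kappa\quad(4\le s\le31).$$
The nodes of $A^*$ are real and simple. Hence every $A\in\mathcal A$ has real nodes $r_l=l+O(\kappa)$, for $l=1,\dots,31$. By Newton's identities, their first three power sums equal those of $\{1,\dots,31\}$.

**Lemma 3.3.** *There is an explicit rational polynomial $W$ of degree $2046$ with the following properties. Its coefficients are $O(1)$, and its constant and leading coefficients both equal a constant $\Gamma\ge1$. Moreover:*

1. *If $A\in\mathcal A$, then $AW$ has non-negative coefficients.*
2. *If $\deg A\le31$, $A(0)=1$, and all coefficients of $AW$ are at least $-\delta$, then $\|A-A'\|_1\le31\delta$ for some $A'\in\mathcal A$.*

*Proof.* Write $A=\sum_sa_su^s$. Given $a_0=1$, the box $\mathcal A$ is defined by $62$ inequalities $\sum_{s=0}^{31}c_{i,s}a_s\ge0$, for $0\le i\le61$. Each bounds one $a_s$ from one side and has coefficient $\pm1$ on it. Set
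$$[u^{33i}]W=\Gamma\quad(0\le i\le62),\qquad [u^{33i+32-s}]W=c_{i,s}\quad(0\le i\le 61,\ 0\le s\le31).$$
Then $[u^{33i+32}](AW)=\sum_sc_{i,s}a_s$, which proves the second claim. For $A\in\mathcal A$, every other coefficient of $AW$ contains a term $\Gamma a_s\ge\Gamma/2$, and its remaining terms are bounded independently of $\Gamma$. A large $\Gamma$ gives the first claim. ∎

Let $h\equiv1\pmod 5$ be the integer with $d-10389\le h\le d-10385$. Since $d\ge24999$,
$$\lfloor(d-h)/5\rfloor=2077,\qquad 2h>d,\qquad d/5+2046<h/2.\tag{1}$$
For $A\in\mathcal A$, the polynomial
$$f_A(w)=A(w^5)\bigl(1+w^hW(w^5)\bigr)$$
has non-negative coefficients and degree at most $d$.

Call a real multiset $R$ *balanced* if it consists of $n$ numbers within $\kappa$ of each of $1,\dots,31$. For such $R$, define
$$F_R(w)=\bigl(1+w^hW(w^5)\bigr)^n\prod_{r\in R}(1+rw^5).$$
If $F_R$ has non-negative coefficients, let $P_R$ be the distribution with generating polynomial $F_R(z/X)/F_R(1/X)$. If $R$ consists of the nodes of $A_1,\dots,A_n\in\mathcal A$, then $F_R=\prod_if_{A_i}$, so $P_R\in\mathcal S_{n,k}$. We now prove an approximate converse.

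**Proposition 3.4.** *There is a constant $C_*=C_*(k)$ with the following property. Let $S\ge d$, let $R$ be balanced with $P_R$ defined, and put $\epsilon=X^{-C_*S}$. Suppose that a $k$-SIIRV $Q$ of any order satisfies $d_{\rm TV}(P_R,Q)\le\epsilon$. Then there are $n$ polynomials in $\mathcal A$ whose combined multiset of nodes $R'$ satisfies*
$$|p_s(R')-p_s(R)|\le X^{-s}\qquad(1\le s\le S).\tag{2}$$

*Proof.* Call a quantity *negligible* if its absolute value is at most $\epsilon^{c}X^{CS}$, for constants $c,C>0$ that depend only on $k$. Square roots and multiplication by $X^{O(S)}$ preserve this property. We apply these operations a number of times that depends only on $k$. For large $C_*$, every negligible quantity below is therefore at most $X^{-5S}$.

**Step 1: Normalization.** We have $F_R(1/X)=1+O(nX^{-5})$. Thus $P_R(0)\ge0.99$ and $Q(0)\ge0.98$. Let $g_i$ be the summands of $Q$, and put
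$$f_i(w)=g_i(Xw)/g_i(0),\qquad F=\prod_if_i,\qquad \nu_i=f_i(1)-1.$$
For $|w|\le1/X$, both $F$ and $F_R$ are within $0.03$ of $1$, and they differ by $O(\epsilon)$. Cauchy's estimate gives, for all $j\ge1$,
$$[w^j]F\le X^j,\qquad |[w^j](F-F_R)|+|[w^j](\log F-\log F_R)|=O(\epsilon X^j).\tag{3}$$
All coefficients of the $f_i$ are non-negative, so $\sum_i[w^j]f_i\le[w^j]F$ for $j\ge1$. In particular, $\sum_i\nu_i\le dX^d$.

Since $2h>d$, every exponent of $F_R$ that is at most $d$ has the form $5s$ or $h+5s$, with $s\ge0$. Delete all terms with other exponents from each $f_i$. By (3), the deleted coefficients have a negligible sum over all $i$. What remains is
$$\tilde f_i(w)=A_i(w^5)+w^hB_i(w^5).$$
Here $A_i(0)=1$, $\deg A_i\le d/5$, $\deg B_i\le2077$, and all coefficients are non-negative.

**Step 2: A sum of squares.** Let $Y_i=B_i/A_i$, viewed as a power series in $u$. Then
$$\log\tilde f_i=\log A_i(w^5)+\sum_{a\ge1}\frac{(-1)^{a+1}}a\,w^{ah}\,Y_i(w^5)^a.$$
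For $1\le a\le4$ and $0\le s<h$, only the $a$-th term of the sum contributes to $w^{ah+5s}$. By (3) and Fact 2.1, the coefficients of
$$\sum_iY_i^a-nW^a\qquad(1\le a\le 4)\tag{4}$$
of order less than $h$ are negligible. Put $Z_i=Y_i(Y_i-W)$. The same is then true of
$$\sum_iZ_i^2=\sum_iY_i^4-2W\sum_iY_i^3+W^2\sum_iY_i^2.$$

Write $z_{i,s}=[u^s]Z_i$. For $s<h$ we have $|z_{i,s}|\le\nu_iX^{O(1)}$, so $\sum_i|z_{i,s}|\le X^{O(1)}$. For $2s<h$,
$$\sum_iz_{i,s}^2=[u^{2s}]\sum_iZ_i^2-2\sum_{s'<s}\sum_iz_{i,s'}z_{i,2s-s'}.$$
Induction on $s$ shows that $\max_i|z_{i,s}|$ is negligible for every $s<h/2$.

Call $i$ *main* if $Y_i(0)\ge\Gamma/2$. Since $0\le Y_i(0)\le\nu_i$, there are at most $X^{O(1)}$ main indices. For a main $i$, the first $h$ coefficients of $1/Y_i$ are at most $X^{O(1)}$. Hence the coefficients of $Y_i-W=Z_i/Y_i$ of order less than $h/2$ are negligible.

For every other $i$, we have $Y_i(0)\le2|z_{i,0}|/\Gamma$. These indices therefore make a negligible total contribution to $\sum_iY_i(0)^2$. The constant term of (4) with $a=2$ now shows that there are exactly $n$ main indices.

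**Step 3: The main summands.** Let $i$ be main. By (1), the polynomial $B_i-A_iW=A_i(Y_i-W)$ has degree less than $h/2$, so all its coefficients are negligible. In particular, the coefficients of $A_iW$ of order above $2077$ are negligible. Since $W$ has degree $2046$ and leading coefficient $\Gamma$, downward induction shows that $[u^s]A_i$ is negligible for $s>31$.

Truncate $A_i$ to degree $31$. Its product with $W$ differs negligibly from $B_i$, which has non-negative coefficients. Lemma 3.3 gives $A_i'\in\mathcal A$ such that $\|f_i-f_{A_i'}\|_1$ is negligible. Let $R'$ be the multiset of nodes of these $n$ polynomials.

**Step 4: The other summands.** Let $E$ be the product of the $f_i$ that are not main. By (3) and Fact 2.1, for $j\le5S$ the coefficient $[w^j]\log E$ differs negligibly from
$$[w^j]\sum_{s\ge1}\frac{(-1)^{s+1}}s\bigl(p_s(R)-p_s(R')\bigr)w^{5s}.\tag{5}$$
Both $R$ and $R'$ have $n$ elements within $O(\kappa)$ of each of $1,\dots,31$. So (5) is $O(n\kappa)$ for $j\le d$. Exponentiating gives $[w^j]E=O(n\kappa)$ for $1\le j\le d$. By non-negativity,
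$$\sum_{i\text{ not main}}\nu_i=O(n\kappa)\le X^{-d}/2.$$
It follows that $|\log E(w)|\le1$ for $|w|\le X$, and hence $|[w^j]\log E|\le X^{-j}$ for all $j$. Taking $j=5s$ in (5) yields $|p_s(R)-p_s(R')|\le s(X^{-5s}+X^{-5S})\le X^{-s}$. ∎

### 3.3 Encoding Tiles by Nodes

We represent a tile by a polynomial in $\mathcal A$. Its last three nodes store the coordinates of the tile. Its first $28$ nodes come from small tables.

**Names.** Let $t=\lceil X^{1/3}\rceil$ and $\mathcal L=\Sigma\times\{0,\dots,43t\}$. We call the elements of $\mathcal L$ *labels*, and fix a numbering $\iota:\mathcal L\to\{1,\dots,|\mathcal L|\}$. Note that $|\mathcal L|=O(X^{1/3}\log X)$.

A tuple $(\ell_0,\dots,\ell_6)\in\mathcal L^7$ is a *name* if $\ell_j=(\alpha,y(j))$ for a single pattern $\alpha$ and a polynomial $y$ of degree at most $2$. It names the tile with pattern $\alpha$ and position $y(t)$. By Newton interpolation at $0,1,2$, this position is an integer of absolute value $O(X)$. Every tile with position in $\{0,\dots,X-1\}$ has a name: take the base-$t$ digits of the position as the coefficients of $y$.

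Fix an integer $N=\Theta(X\log X)$ that bounds, in absolute value, all coordinates of named tiles and all elements of $V_1,V_2,V_3$.

Number the patterns by $1,\dots,|\Sigma|$. Being a name is then expressed by ten homogeneous integer linear equations. Six say that the patterns agree, and four say that the third differences of the second coordinates vanish. Each left-hand side has absolute value at most $X$. Adding them with weights $1,3X,\dots,(3X)^9$ gives functions $b_0,\dots,b_6:\mathcal L\to\mathbb Z$ with
$$|b_j|\le X^{11},\qquad \sum_{j=0}^6b_j(\ell_j)=0\iff(\ell_0,\dots,\ell_6)\text{ is a name}.\tag{6}$$

**Tables.** Put $\eta=X^{-d-5}$, $\theta=\eta^9$, and $\mu(r)=(r,r^2,r^3)$. A value $v$ in coordinate $c$ will be stored as the node $28+c+\theta v$. The resulting change in the first three power sums is
$$G_\alpha(x)=\sum_{c=1}^3\Bigl(\mu\bigl(28+c+\theta(Mx+\alpha_c)\bigr)-\mu(28+c)\Bigr).$$
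This is cubic in $x$, so $G_\alpha\circ y$ has degree at most $6$ when $y$ is quadratic. Lagrange interpolation gives
$$G_\alpha(y(t))=\sum_{j=0}^6\lambda_jG_\alpha(y(j)),\qquad \lambda_j=\prod_{i\in\{0,\dots,6\}\setminus\{j\}}\frac{t-i}{j-i}.\tag{7}$$
For every label $(\alpha,y)$ we have $\|\lambda_jG_\alpha(y)\|=O(t^6\theta N)\le\theta X^4$.

For $0\le j\le6$, let $I_j=\{4j+1,\dots,4j+4\}$ be the $j$-th *block*. For a label $\ell=(\alpha,y)$, define four real numbers $r_l(\ell)$, close to the respective $l\in I_j$, by
$$\begin{aligned}\sum_{l\in I_j}\bigl(\mu(r_l(\ell))-\mu(l)\bigr)&=\bigl(\eta^8b_j(\ell),0,0\bigr)-\lambda_jG_\alpha(y),\\ \sum_{l\in I_j}\bigl(r_l(\ell)^4-l^4\bigr)&=\eta^{j+1}\iota(\ell).\end{aligned}\tag{8}$$
Up to row scaling, the Jacobian of the first four power sums is a Vandermonde matrix. By the inverse function theorem, (8) has a unique nearby solution, and
$$r_l(\ell)=l+\eta^{j+1}\bigl(\gamma_l\,\iota(\ell)+O(\eta X^{11})\bigr),\qquad \gamma_l=\frac1{4\prod_{l'\in I_j\setminus\{l\}}(l-l')}.\tag{9}$$
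Thus $|r_l(\ell)-l|=O(\eta X)=o(\kappa)$. For fixed $l$, the values $r_l(\ell)$ are $\Omega(\eta^7)$-separated. We call them *table $l$*. The polynomial $\prod_{l\in I_j}(1+r_l(\ell)u)$ has rational coefficients, which can be computed from (8) by Newton's identities.

The next lemma shows that table values can nearly preserve three power sums only by spelling a name.

**Lemma 3.5.** *Assign an arbitrary label $\ell(l)$ to each $l=1,\dots,28$, and put*
$$\Delta=\sum_{l=1}^{28}\bigl(\mu(r_l(\ell(l)))-\mu(l)\bigr).$$
*If the assignment is constant on each block and the seven block labels name a tile with pattern $\alpha$ and position $x$, then $\Delta=-G_\alpha(x)$. In all other cases, $\|\Delta\|\ge\eta^8/2$.*

*Proof.* The first claim follows from (6), (7) and (8).

For the second, a block with a constant label contributes $O(\eta^8X^{11})$ to $\Delta$. By (9), an arbitrary block $I_j$ contributes
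$$\eta^{j+1}\Bigl(\sum_{l\in I_j}\gamma_l\,\iota(\ell(l))\,\mu'(l)+o(1)\Bigr)=O(\eta^{j+1}X).$$
Up to scaling, $(\gamma_l)$ is the only linear dependence among the four vectors $\mu'(l)\in\mathbb R^3$. So the displayed sum is nonzero when the labels on $I_j$ are not constant. It lies in a fixed lattice, and therefore has norm $\Omega(1)$.

If $I_j$ is the first non-constant block, it follows that
$$\|\Delta\|\ge\Omega(\eta^{j+1})-O(\eta^{j+2}X)-O(\eta^8X^{11})=\Omega(\eta^7).$$
If all blocks are constant but their labels are not a name, then (6) and (8) give $\|\Delta\|\ge\eta^8-7\theta X^4\ge\eta^8/2$. ∎

**Targets.** A *profile* is an array of non-negative integers $n_{j,\ell}$, for $0\le j\le6$ and $\ell\in\mathcal L$, with $\sum_\ell n_{j,\ell}=n$ for each $j$. Its multiset $R$ consists of:

- $n_{j,\ell}$ copies of $r_l(\ell)$, for all $j$, $\ell$ and $l\in I_j$;
- one copy of $28+c+\theta v$, for each $c$ and each $v\in V_c$.

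This multiset is balanced.

### 3.4 Recovering a Solution from Power Sums

Let $T=\lceil\sqrt N\rceil=\Theta(\sqrt{X\log X})$.

**Proposition 3.6.** *There is $S=\Theta(T)$ with the following property. Let $R$ be the multiset of a profile. If the nodes $R'$ of $n$ polynomials in $\mathcal A$ satisfy (2), then the periodic matching instance has a solution.*

*Proof.* We use integers $U'=C_1T$ and $U=C_2U'$. The constant $C_1$ is chosen large first, and then $C_2$. Let $S=\Theta(T)$ bound the degrees of the two test polynomials below. By (2), if $\phi$ has degree at most $S$ and is divisible by $x^a$, with $a\ge1$, then
$$\Bigl|\sum_{r\in R'}\phi(r)-\sum_{r\in R}\phi(r)\Bigr|\le X^{-a}\|\phi\|_1.\tag{10}$$
Write $r_{i,l}$ for the node of the $i$-th polynomial that lies near $l$. All elements of $R$ and $R'$ are within $1/X$ of $\{1,\dots,31\}$.

**Step 1: The first 28 nodes are close to the tables.** Let $\mathcal B$ be the union of the tables, so that $|\mathcal B|=28|\mathcal L|\le T$. Let $a=9(d+5)$, so that $\theta=X^{-a}$. Consider the non-negative polynomial
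$$\phi(x)=x^{2aU}\prod_{\beta\in\mathcal B}(x-\beta)^2\prod_{c=1}^3(x-28-c)^{2U}.$$
It vanishes on $\mathcal B$, and it is at most $2^{O(U)}(\theta N)^{2U}$ on the rest of $R$. Also $\|\phi\|_1\le2^{O(U)}$. By (10) and non-negativity,
$$\phi(r_{i,l})\le2^{O(U)}(\theta N)^{2U}\qquad\text{for all }i,l.$$

At $r_{i,28+c}$, the factors other than $(x-28-c)^{2U}$ have product at least $2^{-O(U)}$. Hence
$$|r_{i,28+c}-28-c|=O(\theta N).\tag{11}$$

Now let $l\le28$. The factors that do not come from table $l$ have product at least $2^{-O(U)}$ at $r_{i,l}$. Every value in table $l$, except the nearest one, is at distance at least $\theta$ from $r_{i,l}$. The distance to the nearest one is therefore at most
$$(O(\theta N))^U\theta^{-T}\le\theta^{U/4}=:\delta.$$

**Step 2: Each polynomial names a tile.** Fix $i$, and label each $l\le28$ by the table value nearest to $r_{i,l}$. Membership in $\mathcal A$ gives $\sum_{l=1}^{31}(\mu(r_{i,l})-\mu(l))=0$. By (11), the vector $\Delta$ of Lemma 3.5 has norm $O(\theta N+\delta)<\eta^8/2$. So the labels name a tile $(v_{i,1},v_{i,2},v_{i,3})$, and
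$$\sum_{c=1}^3\mu(r_{i,28+c})=\sum_{c=1}^3\mu(28+c+\theta v_{i,c})+O(\delta).$$
The map from three numbers to their first three power sums has a Lipschitz inverse near $(29,30,31)$. Thus
$$r_{i,28+c}=28+c+\theta v_{i,c}+O(\delta).\tag{12}$$

**Step 3: The tiles form a solution.** Fix $c$ and put $\rho=28+c$. For integers $|v|\le N$, let
$$e_v=|\{i:v_{i,c}=v\}|-\mathbf 1(v\in V_c)\ \ge-1.$$
Suppose that some $e_v$ is nonzero, and let $v_0$ be the least such $v$. Take $q$ from Lemma 2.2 with $q(0)=\operatorname{sign}(e_{v_0})$, and set
$$\psi(x)=q\Bigl(\frac{x-\rho}\theta-v_0\Bigr)\chi(x),\qquad \chi(x)=\prod_{l\in\{0,\dots,31\}\setminus\{\rho\}}\Bigl(\frac{x-l}{\rho-l}\Bigr)^{U'}.$$
The first factor of $\psi$ has degree $O(T)$ and coefficient norm $X^{O(T)}$, with constants independent of $C_1$ and $C_2$. We make three estimates.

- The polynomial $\psi$ is divisible by $x^{U'}$. By (10), its sums over $R$ and $R'$ differ by at most $X^{O(T)}(O(1)/X)^{U'}$. This is below $0.01$ for large $C_1$.
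- The nodes near integers other than $\rho$ contribute at most $X^{O(T)}(O(1)/X)^{U'}<0.01$ in total.
- On $[0,32]$ we have $|\psi'|\le X^{O(U')}$. Dropping the errors in (12) therefore changes the sum over $R'$ by at most $\delta X^{O(U')}$. This is below $0.01$ for large $C_2$.

Consequently,
$$\Bigl|\sum_ve_v\,q(v-v_0)\,\chi(\rho+\theta v)\Bigr|\le0.03.$$
However, $\chi(\rho+\theta v)=\exp(O(\theta NU'))\in[1/2,2]$. The term $v=v_0$ is at least $1/2$. Since $e_v\ge-1$, Lemma 2.2 shows that the other terms sum to at least $-0.06$. This is a contradiction, so all $e_v$ vanish. ∎

### 3.5 Proof of Proposition 3.1

Apply Lemma 3.2, take $S$ from Proposition 3.6, and set $\epsilon=X^{-C_*S}$. Then $\log(1/\epsilon)=\Theta(\sqrt m\log^{3/2}m)$. There are at most $(n+1)^{7|\mathcal L|}=2^{o(m)}$ profiles. For each one, compute the rational polynomial $F_R$ exactly, in polynomial time. If its coefficients are non-negative, add $P_R$ to the list.

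Suppose that the formula is satisfiable, and choose a name for each tile of a solution. To the tile $(v_1,v_2,v_3)$ with name $(\ell_0,\dots,\ell_6)$, associate the polynomial whose nodes are $r_l(\ell_j)$, for $0\le j\le 6$ and $l\in I_j$, and $28+c+\theta v_c$, for $c=1,2,3$. By Lemma 3.5, its first three power sums equal those of $\{1,\dots,31\}$. Its nodes are within $o(\kappa)$ of $1,\dots,31$, so it belongs to $\mathcal A$. Together, the nodes of these $n$ polynomials form the multiset $R$ of the profile that counts their labels. Hence $P_R$ is listed and belongs to $\mathcal S_{n,k}$.

Conversely, suppose that a listed distribution is within $\epsilon$ of some $k$-SIIRV. Propositions 3.4 and 3.6 give a solution of the matching instance, so the formula is satisfiable. ∎

## 4 The Learning Algorithm

This section proves Theorem 1.3. We first reduce the problem to a fit in Euclidean norm. We then show that it suffices to optimize over a few summands after choosing the rest from a short list (Proposition 4.2).

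Let $L=\log(1/\epsilon)$. We may assume that $\epsilon$ is rational and smaller than a suitable constant. It suffices to reach error $O(\epsilon)$.

### 4.1 Reduction to a Euclidean Fit

We use a version of the Fourier estimator of [DKS16a]. Write $\hat g(\vartheta)=\sum_ag(a)e^{\mathrm ia\vartheta}$. Let $\mathcal R$ be the set of points $2\pi a/b$ on the circle, with $a\in\mathbb Z$ and $1\le b\le d$. Let $D(\vartheta)$ be the distance from $\vartheta$ to $\mathcal R$. For a $k$-IRV $g$,
$$|\hat g(\vartheta)|^2=1-4\sum_{a<b}g(a)g(b)\sin^2\frac{(b-a)\vartheta}2\le1-\frac4{\pi^2}D(\vartheta)^2\operatorname{Var}(g).\tag{13}$$

Let $\sigma^2=\operatorname{Var}(P)$. The fourth central moment of $P$ is at most $3\sigma^4+d^2\sigma^2$. So the sample variance of $O(1)$ samples, plus one, is a number $\tau\ge1$ that is within a factor $2$ of $\sigma^2+1$ with probability at least $0.9$. We condition on this event. For a large constant $C$, set
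$$\omega=C\sqrt{L/\tau},\qquad \mathcal F=\{\vartheta:D(\vartheta)\le\omega\},\qquad w=\lceil C(\sqrt{\tau L}+L)\rceil,\qquad \xi=\epsilon/\sqrt w.$$

**Lemma 4.1.**

1. *Every distribution $Q$ satisfies $d_{\rm TV}(P,Q)\le\epsilon+\sqrt w\,\|P-Q\|_2$.*
2. *Every $k$-SIIRV $Q$ with $|\operatorname{Var}(Q)-\sigma^2|\le1$ satisfies $\frac1{2\pi}\int_{\vartheta\notin\mathcal F}|\hat Q|^2\le\xi^2/100$.*
3. *From $O(L/\epsilon^2)$ samples, one can compute in time $\mathrm{poly}(n/\epsilon)$ a rational vector $H$ such that $\|H-P\|_2\le2\xi$ with probability at least $0.9$.*

*Proof.* By Bernstein's inequality, some set of $w$ integers has $P$-mass at least $1-\epsilon$. Cauchy–Schwarz on this set gives the first claim.

For the second claim, $\mathcal F$ is the whole circle if $\tau\le L$. Otherwise $\operatorname{Var}(Q)\ge\tau/4$, and (13) gives $|\hat Q(\vartheta)|^2\le\exp(-\tau D(\vartheta)^2/10)$. The integral is then $O(\tau^{-1/2}e^{-C^2L/10})\le\xi^2/100$.

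For the third claim, restrict the Fourier transform of the empirical distribution of $n_s$ samples to $\mathcal F$, and invert it. By Plancherel's theorem, the expected squared error is at most $|\mathcal F|/(2\pi n_s)+\xi^2/100$. Since $|\mathcal F|w=O(L)$, this is at most $\xi^2/10$ for some $n_s=O(L/\epsilon^2)$. Apply Markov's inequality, restrict to $\{0,\dots,dn\}$, and round. ∎

### 4.2 A Short List of Templates

A *template* consists of an integer $s$ and $n-s$ rational $k$-IRVs. A *completion* of it is the convolution of these with any $s$ further $k$-IRVs.

**Proposition 4.2.** *Given $n,\epsilon,\tau$, one can compute in time $n^{O(1)}\exp(O(L^2/\log L))$ a list of templates, each with $s=O(L^{1.4})$, such that some listed template has a completion $Q$ with $\|Q-P\|_2\le2\xi$.*

*Proof.* Put $\Lambda=\log(\tau/\epsilon)$, so that $1/\xi=e^{O(\Lambda)}$. For a $k$-IRV $g$, let $\nu(g)=1-\max_ag(a)$. We have $\operatorname{Var}(g)\ge(1-\sum_ag(a)^2)/2\ge\nu(g)/2$. Thus the values $\nu(g)$ of the summands of $P$ sum to $O(\tau)$.

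**Step 1: Merging and rounding.** We extend a merging step of [DKS16b]. Let $\delta=\xi/(C\tau)$. For each mode $a$, partition the summands with this mode and with $\nu(g)<\delta$ into groups. Each group has total $\nu$ in $[\delta,2\delta)$, except for at most one smaller group.

Replace a group $g_1,\dots,g_j$ by the $k$-IRV $z^a+\sum_i(g_i(z)-z^a)$ and $j-1$ constants equal to $a$. Expanding the product shows that this changes the convolution in $\ell_1$, and the variance, by $O((\sum_i\nu(g_i))^2)$. The total change is $O(\delta\tau)$. At most $n_0=O(\tau/\delta)=e^{O(\Lambda)}$ non-constant summands remain.

Round these summands to a grid of $k$-IRVs with spacing $1/\lceil Cn_0/\xi\rceil$. We obtain $P'\in\mathcal S_{n,k}$ with
$$\|P'-P\|_1\le\xi,\qquad |\operatorname{Var}(P')-\sigma^2|\le1/2.$$
It consists of constants and at most $n_0$ grid summands. The grid has size $e^{O(\Lambda)}$.

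**Step 2: Exceptional summands and features.** We split the grid summands of $P'$ into *exceptional* ones and the *bulk*. We also define a set of *admissible* grid IRVs that contains the bulk, and $O(J)$ real *features* of each admissible IRV. The integer $J$ is specified below.

Let $C'$ be a constant that is large in terms of $C$. Suppose that the bulk is replaced by equally many admissible IRVs, and that each feature sum changes by at most $\zeta=\xi/(C'J)$. We claim that the resulting $Q$ satisfies $\|Q-P'\|_2\le\xi$.

*Case 1: $\tau\le L^{1.2}$.* A grid IRV is admissible if $\nu(g)\le L^{-0.2}$. The other grid summands of $P'$ are exceptional, and there are $O(L^{1.4})$ of them. Let $J=\lceil C'L/\log L\rceil$.

An admissible $g$ with mode $a$ can be written as $z^a(1+y(z))$. Here $y$ is a Laurent polynomial with exponents in $[-d,d]$ and $\|y\|_1\le2L^{-0.2}$. The features of $g$ are $a$ and the $2dJ+1$ coefficients of $\sum_{j=1}^J(-1)^{j+1}y^j/j$.

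The sums of the modes are integers, so they agree exactly. On the whole circle, the ratio of the Fourier transforms of the two bulks therefore has a logarithm of modulus
$$O\bigl(J\zeta+n_0(2L^{-0.2})^J\bigr)\le\xi/10.$$
Hence $|\hat Q-\hat P'|\le\xi/5$ everywhere, which proves the claim.

*Case 2: $\tau>L^{1.2}$.* Now $\omega\le C\tau^{-1/12}$. Let $J=\lceil C'\Lambda/\log\tau\rceil=O(L)$. For $\varphi\in\mathcal R$, say that $g$ is *weak at $\varphi$* if $|\hat g(\varphi)|\le\sqrt\omega$.

If at least $J$ summands of $P'$ are weak at $\varphi$, make $J$ of them exceptional and call $\varphi$ *dead*. Otherwise, make all of them exceptional and call $\varphi$ *live*. There are $O(L)$ exceptional summands. A grid IRV is admissible if it is not weak at any live point.

For admissible $g$ and live $\varphi$, consider
$$y\mapsto\log\bigl(\hat g(\varphi+\omega y)/\hat g(\varphi)\bigr).$$
For complex $|y|\le1/(4d\sqrt\omega)$, the ratio is within $1/2$ of $1$. So the $j$-th Taylor coefficient has modulus at most $(4d\sqrt\omega)^j$. The features of $g$ are its variance and, for each live $\varphi$, the real and imaginary parts of $\log\hat g(\varphi)$ and of the first $J$ Taylor coefficients.

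We compare $\hat Q$ and $\hat P'$ in three regions.

- Within distance $\omega$ of a live point, the ratio of the transforms of the two bulks has a logarithm of modulus $O(J\zeta+n_0(4d\sqrt\omega)^J)\le\xi/10$. So $|\hat Q-\hat P'|\le\xi/5$.
- Within distance $\omega$ of a dead point, the common exceptional summands give $|\hat Q|,|\hat P'|\le(\sqrt\omega+d\omega)^J\le\xi/10$.
- Outside $\mathcal F$, Lemma 4.1(2) applies to both $Q$ and $P'$, because the variance is a feature.

Plancherel's theorem proves the claim.

**Step 3: Enumeration.** In Case 2, try each of the $O(1)$ possible sets of live points. Replace every feature by a multiple of $\zeta/(4n_0)$ within distance $\zeta/(2n_0)$ of it. Over lists of at most $n_0$ admissible IRVs, each rounded feature sum takes $e^{O(\Lambda)}$ values. There are thus $e^{O(J\Lambda)}$ possible vectors of sums.

Adding one IRV at a time, dynamic programming finds a representative list for every attainable pair of a length and a vector. This takes time $e^{O(J\Lambda)}$. In Case 1, $J\Lambda=O(L^2/\log L)$. In Case 2,
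$$J\Lambda=O(\log\tau+L+L^2/\log\tau)=O(\log n+L^2/\log L).$$

Finally, try every $s=O(L^{1.4})$, every representative of length $n'\le n-s$, and every total in $\{0,\dots,d(n-s-n')\}$ for the remaining constant summands. By Step 2, one of these templates, completed by the exceptional summands of $P'$, is within $\xi$ of $P'$. It is therefore within $2\xi$ of $P$. ∎

### 4.3 Proof of Theorem 1.3

**Algorithm 1 (Proper Learner).**

1. Compute $\tau$ and $H$ as in Section 4.1.
2. List the templates of Proposition 4.2.
3. For each template, use Fact 2.4 to search for a completion $Q$ with $\|Q-H\|_2^2\le16\xi^2$.
4. Return a rational completion within Euclidean distance $\xi$ of the first one found.

With probability at least $0.8$, both estimates in the first line are accurate. Proposition 4.2 then shows that some search succeeds. The output is within $7\xi$ of $P$ in Euclidean norm. By Lemma 4.1(1), it is within $8\epsilon$ in total variation distance.

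Each search has $O(s)$ variables, $O(s)$ linear inequalities, and one inequality of degree $2s$. By Fact 2.4, it takes time $\mathrm{poly}(n/\epsilon)\exp(O(L^{1.4}\log L))$. Multiplying by the number of templates gives $n^{O(1)}\exp(O(L^2/\log L))$. ∎

## 5 Conclusions and Future Work

Under randomized ETH, properly learning $k$-SIIRVs takes time $(1/\epsilon)^{\widetilde\Theta(\log(1/\epsilon))}$ for every large constant $k$, up to a polynomial in $n$. Improper learning of the same class takes time nearly linear in the sample size. Several questions remain:

- What is the smallest $k$ for which proper learning is hard? Our lower bound does not cover $k<25000$.
- Which power of $\log\log(1/\epsilon)$, between $1$ and $3$, belongs in the denominator of the exponent?
- Must the exponent grow linearly with $k$, as it does for covers?

## Appendix

### A Additional Related Work

[DDS12] gave the first learners for Poisson binomial distributions, including a proper learner with quasi-polynomial running time. [DDOST13] learned $k$-SIIRVs improperly with $\mathrm{poly}(k/\epsilon)$ samples and time. Covers based on power sums of the parameters were developed in [DP15], and covers based on the logarithm of the Fourier transform in [DKS16a].

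[CDS18] gave sample-efficient testers for membership in $\mathcal S_{n,k}$, which search a cover. Proposition 3.1 shows that the time lower bound of Theorem 1.2 also holds for this testing problem: amplify the tester and run it on each listed distribution.

[BC16] proved that deciding whether an explicit distribution is a nontrivial convolution is NP-hard. There the supports of the factors grow with the input, whereas ours have constant size. [Kli26] studies the structure of exact factorizations of counting distributions into independent parts.

### B Omitted Details from Section 3.1

*Proof of Lemma 3.2.* We first reduce to three-dimensional matching, using a linear-size form of the construction in [GJ79]. Repeat literals so that each clause has exactly three occurrences.

For each occurrence $j$ of a variable, create elements $a_j$ in class 1, $b_j$ in class 2, and two *tips* $t_j,f_j$ in class 3. Add the triples $(a_j,b_j,f_j)$ and $(a_{j+1},b_j,t_j)$, with indices cyclic over the occurrences of that variable. Any exact cover of the $a_j$ and $b_j$ leaves free either all the $t_j$ or all the $f_j$. We read these two choices as true and false.

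For each clause, create three pairs, each with one new element in class 1 and one in class 2. The first pair forms a triple with each of the three tips that is free when the corresponding literal is true. Each of the other two pairs forms a triple with every one of the six tips of the clause. Exactly three of these tips are free. Hence a perfect matching exists if and only if the formula is satisfiable. There are $21m$ triples and $6m$ elements in each class. Every element is in at least one and at most six triples.

**Routing.** Let $X=2^r$ be the least power of two that is at least $36m$. Number the triples by distinct integers in $\{0,\dots,X-1\}$. Number the elements of each class by $0,6,12,\dots$.

For each class $c$, choose an injection $\pi_c$ that sends a triple whose $c$-th element is $e$ into $\{e,\dots,e+5\}$. Route $\pi_c$ by Fact 2.3; the standard recursive construction finds the paths in polynomial time. Append a last step to $x_{2r}=e$. The $j$-th step then lies in a fixed set $D_j$ of size at most six. We call each resulting path a *wire*.

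**The instance.** A *point* is a pair of an integer position and a type. The types are the *station* types $(c,j)$, for $0\le j\le2r$, and the *link* types $(c,j,s)$, for $1\le j\le2r$ and $s\in D_j$. Number the $M=O(r)$ types from $0$ to $M-1$. Identify a point at position $x$ with $Mx$ plus the number of its type.

For each wire $x_0,\dots,x_{2r}$ of class $c$, put its stations $(x_j,(c,j))$ in $V_c$. Put its links $(x_{j-1},(c,j,x_j-x_{j-1}))$ in both of the other two sets. Different wires share only final stations, which correspond to the original elements. The three sets have equal size.

There are two kinds of tiles.

- A *start tile* has the station $(x,(c,0))$ in coordinate $c$, for each $c$.
- A *step tile* has a link $(x,(c,j,s))$ in both coordinates other than $c$. In coordinate $c$ it has either the preceding station $(x,(c,j-1))$ or the following station $(x+s,(c,j))$.

These are the translates of $O(r)$ patterns. All integers in the instance are $O(X\log X)$ in absolute value, and every usable tile has its position in $\{0,\dots,X-1\}$.

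**Correctness.** In a solution, both copies of a link are covered by one step tile, which also covers an adjacent station of the same wire. Consider a triple and its three wires.

If its start tile is used, then every link must take its following station. So the wires cover the final stations of the three elements of the triple. If its start tile is not used, then every link must take its preceding station, and the wires cover no final station.

In both cases, all other points of these wires are covered exactly once. Solutions therefore correspond to sets of triples that cover each element exactly once. ∎
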